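# RicQuant: The Optimal Surrogate Jacobian for Dithered Quantization-Aware Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantization-aware training (QAT) multiplies the gradient at the quantized weights by a surrogate Jacobian. The straight-through estimator (STE) uses the identity, and JacQuant learns a diagonal estimate of the quantizer's sensitivity. We determine the best choice for a dithered, unclipped quantizer of step $\Delta$ when each weight is requantized at independent random times.

Over convex losses with Hessian at most $H$, the smallest worst-case long-run excess loss of any update rule, linear or not, is exactly $\Delta^2\tau/24$, where $\tau$ comes from a Riccati equation. A fixed Jacobian, in general dense, attains this value. An online learner that does not know $H$ attains it too, with the loss weighted by a gradient-clipping factor. The infimum over requantization rates is exactly the error of GPTQ in its best order. At a common rate, all fixed diagonal Jacobians can be worse than the optimum by a factor proportional to the dimension.

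For losses close to a quadratic, we also prove upper bounds without dither. These cover one-bit weights when the Hessian is randomly rotated and the minimizer lies strictly inside the clipping range.

## 1 Introduction

Post-training quantization (PTQ) has a clear account of how to round well. Rounding $d$ weights independently costs about $\Delta^2\operatorname{tr}H$, where $H$ is the Hessian. GPTQ [1] lets later weights cancel the errors of earlier ones. After a random rotation, its cost is at most about $\Delta^2(\operatorname{tr}H^{1/2})^2/d$, up to logarithms [2]. This can be nearly $d$ times smaller.

QAT has no comparable design principle. It evaluates a gradient $v$ at the quantized weights and moves along $-Bv$, where STE [3] takes $B=I$. Yi et al. [4] ask what $B$ ought to be. Their method, JacQuant, fits a diagonal $B$ to the mean derivative of a dithered quantizer. Their analysis measures the distance to that derivative during windows in which no code changes. It does not show that this target gives the lowest loss, and away from clipping the target is simply $I$.

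**Key idea:** *choose the Jacobian that minimizes the loss of the quantized model.* While a weight keeps its code, its rounding error is a fixed disturbance that other weights can cancel. The backward map decides who does the cancelling. Choosing it is therefore a control problem, which we solve exactly in the dithered model.

Our **contributions** are the following. The first four concern a dithered, unclipped grid.

- *The optimal rule.* We find the exact minimax loss floor for smooth convex losses, over all rules that propose weights before the requantized set is drawn. One symmetric matrix $B^\star$ attains it (Thm. 1).
- *Learning it.* Online descent on a convex objective reaches the same floor from gradients alone. The loss is weighted by a clipping factor, which can be taken equal to one for Lipschitz losses (Thm. 2).
- *Its value.* The infimum of the floor over requantization rates is the best-order GPTQ error (Thm. 3).
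- *The limit of diagonal Jacobians.* On quadratics, at a common rate, a fixed diagonal Jacobian improves on independent rounding by at most a constant factor (Thm. 4).
- *Hard quantizers.* For nearly quadratic losses, $B^\star$ also works in the undithered latent recursion (Thm. 5). With a random rotation and an interior minimizer, a multiple of $H^{-1/2}$ works at one bit (Thm. 6).

## 2 Related Work

**Post-training quantization.** QuIP [2] identifies GPTQ with rounding through an LDL factorization, proves it optimal among one-pass linear feedback schemes, and derives the bound above. It also shows that clipping can break the method, and repairs this at the price of logarithmic factors. DiscQuant [5] uses discrepancy theory to round to adjacent levels. QuIP's optimality theorem is the closest precedent for ours. We optimize over iterative rules that need not be linear, and we allow non-quadratic losses.

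**Quantization-aware training.** Li et al. [6] prove error floors for STE and for stochastically rounded updates. Eamaz [7] bounds the deployed loss of STE with a sharp constant. Xu et al. [8] model QAT by random threshold crossings and prove stationarity bounds for updates on the codes. QUASAR [9] and Keung et al. [10] put loss information into the forward quantizer. We keep the forward quantizer coordinatewise.

**Beyond STE.** Schoenbauer et al. [11] show that smooth positive coordinatewise surrogates are approximately reparameterizations of STE at small step sizes. PV-Tuning [12] takes large steps on few weights at a time, as we do. Inverse square roots are familiar preconditioners from AdaGrad [13]. Here they lower the quantization floor.

**Control and noise shaping.** Our Riccati equation is a special case of the one for linear-quadratic control over erasure channels [14], and the completion of squares comes from that theory. The second-moment formula for random masks is standard in coordinate descent [15]. Coupling between quantizing units is known to shape their noise [16]. Our contribution is to pose the Jacobian question in this form and to derive the five results above.

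## 3 Method

### 3.1 Preliminaries: Dithered Training with Staggered Windows

Write $\|x\|_M^2=x^\top Mx$, and let $\odot$ be the entrywise product. The loss $L:\mathbb R^d\to\mathbb R$ has a minimizer $w^\star$ with value $L^\star$. For quantized weights $q_t$, put $e_t=q_t-w^\star$ and $v_t=\nabla L(q_t)$.

**Assumption 1 (Convexity and smoothness).** $L$ is differentiable, and both $L$ and $\frac12\|\cdot\|_H^2-L$ are convex, where $H\succ0$.

The *quadratic loss* means $L(q)=\frac12\|q-w^\star\|_H^2$.

Let $Q_\Delta$ round to $\Delta\mathbb Z$. As in [4], the dithered quantizer is $\widetilde Q(w)=Q_\Delta(w+r)-r$, with $r$ uniform on $[-\Delta/2,\Delta/2]$. For every $w$, the error $\widetilde Q(w)-w$ is uniform on the same interval [17]. Its variance is $s^2=\Delta^2/12$.

Fix refresh probabilities $p\in(0,1]^d$ and latent weights $W_0$, and set $q_0=\widetilde Q(W_0)$. Step $t$ has two parts.

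1. A *rule* proposes a vector $y_t$. It may use the whole past, private randomness and full knowledge of $L$.
2. Each weight $i$ is then refreshed independently with probability $p_i$. A refreshed weight gets $W_{t+1,i}=y_{t,i}$ and $q_{t+1,i}=\widetilde Q(y_{t,i})$, with a fresh dither. The others keep both values.

Each weight thus has its own code-preserving windows, of mean length $1/p_i$. The *floor* of a rule is
$$
\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E[L(q_t)-L^\star].
$$

A Jacobian $B$, which absorbs the step size, can be used in two forms:
$$
\text{centered: } y_{t,i}=q_{t,i}-\frac{(Bv_t)_i}{p_i},
\qquad
\text{latent: } y_{t,i}=W_{t,i}-\frac{(Bv_t)_i}{p_i}.
$$
The dithered base update of [4] is the latent form with diagonal $B$ and all $p_i=1$.

### 3.2 The Core Idea: A Riccati Equation for the Jacobian

For a matrix $P$, let $\Lambda(P)=\operatorname{diag}\big((1/p_i-1)P_{ii}\big)$.

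**Lemma 1 (Riccati solution).** For every $H\succ0$ and every $p$, exactly one $P\succ0$ satisfies
$$
PH^{-1}P=P+\Lambda(P). \tag{1}
$$

For this solution, define
$$
\boxed{\,B^\star=P^{-1},\qquad \tau_p(H)=\sum_i p_iP_{ii}.\,}
$$

### 3.3 Learning $B$ from Gradients

For a vector $v$ and a matrix $B\succ0$, define
$$
f_v(B)=v^\top Bv+\sum_i(B^{-1})_{ii}\Big[\big(\tfrac1{p_i}-1\big)(Bv)_i^2+p_is^2\Big]. \tag{2}
$$
This is the expected squared length of a centered step, measured in the metric $B^{-1}$. It involves neither $H$ nor $w^\star$, and it is convex in $B$ (App. A.3). Let $\mathcal B$ be the set of symmetric matrices with spectrum in a fixed compact interval of $(0,\infty)$.

**Algorithm 1 (RicQuant).** Given a horizon $T$, a clipping level $G$ and $B_0\in\mathcal B$, repeat for $t<T$:

1. Set $\alpha_t=\min\{1,G/\|v_t\|\}$ and $\tilde v_t=\alpha_tv_t$.
2. Take a centered step with $B_t$ and $\tilde v_t$.
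3. Set $B_{t+1}=\Pi_{\mathcal B}\big(B_t-T^{-1/2}\nabla f_{\tilde v_t}(B_t)\big)$, projecting in the Frobenius norm.

## 4 Convergence Analysis

**Outline.** One identity for a random step gives both the lower bound for all rules and the upper bound for $B^\star$. We then show that learning preserves the floor, evaluate the floor, and compare it with diagonal Jacobians. Finally we remove the dither. Proofs are in App. A.

### 4.1 The Optimal Jacobian

Let $x_t=p\odot(y_t-q_t)$, and let $\mathbb E_t$ condition on the past and on $y_t$.

**Lemma 2 (One step).** For every $P\succeq0$ and every rule,
$$
\mathbb E_t\|e_{t+1}\|_P^2=\|e_t\|_P^2+2x_t^\top Pe_t+\|x_t\|_{P+\Lambda(P)}^2+s^2\sum_ip_iP_{ii}. \tag{3}
$$
If $P$ solves (1) and $N=P+\Lambda(P)$, then
$$
\mathbb E_t\|e_{t+1}\|_P^2=\|e_t\|_P^2-\|e_t\|_H^2+\|x_t+B^\star He_t\|_N^2+s^2\tau_p(H). \tag{4}
$$

**Theorem 1 (Exact minimax floor).** In the model of Sec. 3.1, let $P$ solve (1).

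(a) Under Assumption 1, the centered form with $B^\star$ satisfies
$$
\frac1T\sum_{t<T}\mathbb E[L(q_t)-L^\star]\le\frac{s^2}{2}\tau_p(H)+\frac{\mathbb E\|e_0\|_P^2}{2T}.
$$

(b) On the quadratic loss, every rule has floor at least $\frac{s^2}{2}\tau_p(H)$.

(c) On the quadratic loss, the latent form with $B^\star$ has floor at most $s^2\tau_p(H)$.

*Interpretation.* Nonlinearity and memory give no minimax advantage over a fixed matrix. By (4), a rule pays for its deviation from $B^\star$, so this is the target against which a surrogate should be measured.

If all $p_i=1$, then $P=H$ and the floor is $\frac{s^2}{2}\operatorname{tr}H$, the cost of independent rounding. A Jacobian can do better only when some codes persist.

### 4.2 The Learned Jacobian Reaches the Same Floor

**Theorem 2 (Learning without $H$).** Suppose that $L$ has a bounded set of minimizers and satisfies Assumption 1 for some $H$ with $B^\star\in\mathcal B$. Then Algorithm 1 satisfies
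$$
\frac1T\sum_{t<T}\mathbb E\big[\alpha_t\,(L(q_t)-L^\star)\big]\le\frac{s^2}{2}\tau_p(H)+CT^{-1/3},
$$
where $C$ does not depend on $T$. If $L$ is $G$-Lipschitz, then $\alpha_t=1$.

*Interpretation.* The algorithm never uses $H$, so it competes with every admissible curvature bound at once. The leading constant is that of Thm. 1.

**Corollary 1 (Weights on the grid).** Start from $q_0\in\Delta\mathbb Z^d$. Replace the centered step by stochastic rounding of all weights, $q_{t+1}=Q_\Delta(q_t-Bv_t+r_t)$, with fresh uniform dithers $r_t$. Then Thms. 1(a) and 2 hold for every $p$, with $s^2$ replaced by $\Delta^2/4$ throughout.

Here no mask is drawn, and $p$ is only a parameter of the Jacobian.

### 4.3 The Value of the Floor

Given an order of the weights, relabel them $1,\dots,d$ and write $H=M^\top DM$, with $M$ unit lower triangular and $D$ diagonal. GPTQ in this order makes $(Me)_i$ equal to its $i$th rounding error [2]. Its quadratic loss therefore has mean $\frac{s^2}{2}\operatorname{tr}D$ with dither, and is at most $\frac{\Delta^2}{8}\operatorname{tr}D$ without. Define
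$$
\operatorname{ldl}(H)=\min_{\text{orders}}\operatorname{tr}D,
\qquad
\Theta=\frac{\operatorname{tr}H^{1/2}}{\sqrt d}.
$$

**Theorem 3 (Comparison with GPTQ).** Let $H\succ0$.

(a) $\inf_p\tau_p(H)=\operatorname{ldl}(H)$.

(b) For an explicit choice of $p$,
$$
\tfrac12(\|H\|H)^{-1/2}\preceq B^\star\preceq(\|H\|H)^{-1/2},
\qquad
\tau_p(H)\le4\sum_i(H^{1/2})_{ii}^2.
$$
If $H$ has fixed eigenvalues and a Haar-random eigenbasis, the last bound has mean at most $12\Theta^2$.

(c) If $H$ is diagonalized by a Hadamard matrix and all $p_i=p$, then
$$
\max\{p\operatorname{tr}H,\ (1-p)\Theta^2\}\le\tau_p(H)\le2p\operatorname{tr}H+(1-p)\Theta^2.
$$

*Interpretation.* The backward map alone can supply all of GPTQ's error compensation. By Cor. 1, a fixed Jacobian with coordinatewise rounding comes arbitrarily close to GPTQ's worst-case bound, for every loss in Assumption 1. Part (c) shows that longer windows move the floor from the independent-rounding value to the spectral quantity of QuIP.

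### 4.4 The Limit of Diagonal Jacobians

**Theorem 4 (Diagonal lower bound).** Take the quadratic loss and a common refresh probability $p$. Let $B\succ0$ be fixed and block-diagonal, with blocks of size at most $k$. In both forms, the floor is at least
$$
\frac{s^2\operatorname{tr}H}{50k^2}.
$$

*Interpretation.* One scalar gain per group is the case $k=1$, whatever the group size. For an example, take Hadamard eigenvectors, eigenvalues $j^{-3}$ for $j\le d$, and $p=1/d$. Every fixed positive diagonal Jacobian has floor at least $s^2/50$. The same latent recursion with $B^\star$ has floor at most $10s^2/d$.

### 4.5 Hard Quantizers and Ultra-Low Bit-Widths

We now use the undithered latent recursion
$$
q_t=Q_\Delta(W_t),\qquad W_{t+1,i}=W_{t,i}-\frac{S_{t,i}}{p_i}(B\hat v_t)_i. \tag{5}
$$
Here $\hat v_t$ is a gradient estimate, and the $S_{t,i}\sim\mathrm{Bernoulli}(p_i)$ are drawn independently after it. This is the update of [4] with a random dense Jacobian of mean $B$.

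**Assumption 2 (Quadratic proxy).** For some $H\succ0$, $0\le\rho<1$ and $\sigma\ge0$,
$$
\mathbb E\big[\|\hat v_t-He_t\|_{H^{-1}}^2\mid\text{past}\big]^{1/2}\le\rho\|e_t\|_H+\sigma.
$$

For example, this holds if $(1-\rho)H\preceq\nabla^2L\preceq(1+\rho)H$ and the gradient noise has mean squared $H^{-1}$-norm at most $\sigma^2$. In that case $L(q_t)-L^\star\le\|e_t\|_H^2$. A constant-factor spectral estimate of the Hessian is thus enough.

**Theorem 5 (No dither).** Let $P$ solve (1), and let $\chi$ be the least number with $P\preceq\chi\operatorname{diag}(P_{ii}/p_i)$. Under Assumption 2, recursion (5) with $B^\star$ satisfies, from every start,
$$
\frac1T\sum_{t<T}\mathbb E\|e_t\|_H^2\le\frac{\big(\Delta\sqrt{(1+\chi)\tau_p(H)}+\sigma\big)^2}{(1-\rho)^2}+\frac{\|e_0\|_P^2}{(1-\rho)T}.
$$
Always $\chi\le\sum_ip_i$, and $\chi\le2$ for the choice in Thm. 3(b).

Next take a finite grid $\{\ell,\ell+\Delta,\dots,\ell+R\}$ with $R\ge\Delta$. One bit is the case $R=\Delta$. Round to this grid in (5), and clip the latent weights to $[\ell,\ell+R]$ after each step. Set
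$$
A=H^{1/2},\quad \bar a=\frac{\operatorname{tr}A}{d},\quad c_i=\max\{A_{ii},\bar a\},\quad p_i=\frac{c_i}{\|A\|},\quad B=\frac{A^{-1}}{2\|A\|}.
$$

**Theorem 6 (Finite grids).** There are absolute constants $c_0,C>0$ with the following property. Let $H$ have fixed positive eigenvalues and a Haar-random eigenbasis. With probability at least $0.95-e^{-c_0d}$ over $H$, the bound below holds for every finite grid, every start in its range, and every $w^\star$ whose coordinates lie in $[\ell+\gamma R,\ \ell+(1-\gamma)R]$, where $0<\gamma\le1/2$.

If Assumption 2 holds with $\rho\le c_0\gamma$, then for all $T\ge d^2$,
$$
\frac1T\sum_{t<T}\mathbb E\|e_t\|_H\le\frac C\gamma\left(R\,\frac{\operatorname{tr}H^{1/2}}{\sqrt d}+\sigma\right).
$$

*Interpretation.* Fix the bit-width and the margin, and let $\sigma=0$. By Markov's inequality, a random iterate has $\|e_t\|_H^2=O(\Delta^2\Theta^2)$ with probability $0.9$. There is no logarithmic factor, and the number of steps does not depend on the condition number.

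*Comparison with simultaneous updates.* A fixed positive diagonal $B$ with all $p_i=1$ has no such guarantee from every start. Take the quadratic loss, the grid $\{\pm\Delta/2\}$ and $w^\star=0$. Let the code $q$ maximize $\|q\|_H^2$, so that $q_i(Hq)_i>0$ for all $i$. From $W_0=\operatorname{clip}(BHq/2)$, the codes alternate between $q$ and $-q$, and $\|q\|_H^2\ge\Delta^2\operatorname{tr}H/4$. Cycles of this kind also appear in [7].

## 5 Discussion and Future Work

In the dithered model, learning a Jacobian can lower the loss floor by a factor proportional to the dimension. At a common refresh rate, this gain requires off-diagonal entries determined by the loss. Probing the quantizer alone cannot reveal them.

The results have the following limitations.

- Thms. 1(b) and 4 use the dither. We do not prove optimality, or a lower bound for masked diagonal Jacobians, in the undithered recursion.
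- Our construction for Thm. 3(a) uses extremely small refresh probabilities.
- The learner uses exact gradients and dense matrices, and its constant $C$ depends on the dimension and the instance.
- Thm. 6 scales with the range $R$ and excludes minimizers outside it.
- We report no experiments.

The main open problem is to treat general convex losses on a finite grid.

## Appendix A: Missing Proofs

### A.1 Proofs of Lemmas 1 and 2

**Lemma 1.** Fix a diagonal $\Lambda\succeq0$ and put $X=H^{-1/2}PH^{-1/2}$. The equation $PH^{-1}P=P+\Lambda$ becomes $X^2-X=H^{-1/2}\Lambda H^{-1/2}$. A positive definite solution has $X\succeq I$. Hence the only one is given by
$$
P=\mathcal T(\Lambda):=\tfrac12H+\tfrac12H^{1/2}\big(I+4H^{-1/2}\Lambda H^{-1/2}\big)^{1/2}H^{1/2}.
$$

The matrix $\Lambda(P)$ depends only on the diagonal of $P$. The map from that diagonal to the diagonal of $\mathcal T(\Lambda(P))$ is continuous. It sends $[0,K]^d$ into $[0,C(1+\sqrt K)]^d$, so for large $K$ it has a fixed point by Brouwer's theorem.

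The map $\mathcal T$ is monotone because the matrix square root is. Also $\mathcal T(t\Lambda)\preceq\sqrt t\,\mathcal T(\Lambda)$ for $t\ge1$. If two solutions satisfy $P_1\preceq tP_2$ with $t\ge1$, they therefore satisfy $P_1\preceq\sqrt tP_2$. Iterating gives $P_1\preceq P_2$, and symmetry gives equality. ∎

**Lemma 2.** The increment of $q_i$ is $S_i(x_i/p_i+\xi_i)$, where $S_i$ is the refresh indicator and $\xi_i$ is the dither error. These increments are conditionally independent, with means $x_i$ and variances $(1/p_i-1)x_i^2+p_is^2$. This gives (3).

If $P$ solves (1), then $NB^\star H=P$ and $B^\star NB^\star=H^{-1}$. Hence
$$
\|x+B^\star He\|_N^2=\|x\|_N^2+2x^\top Pe+\|e\|_H^2,
$$
which gives (4). ∎

**Two facts used below.**

(F1) Conditional on all masks, each dither error is uniform given the earlier history and the other dithers of its step. The errors are therefore i.i.d. and independent of the masks. In particular, $\epsilon_t=q_t-W_t$ satisfies $\mathbb E\epsilon_t\epsilon_t^\top=s^2I$.

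(F2) If a rule has a finite floor on the quadratic loss, then every $\mathbb E\|e_t\|^2$ is finite, and $\mathbb E\|e_T\|^2$ is bounded along some sequence $T\to\infty$.

### A.2 Proof of Theorem 1

**Part (a).** For a centered step with any $B\succ0$ and any vector $v$ in place of the gradient, (3) reads
$$
\mathbb E_t\|e_{t+1}\|_{B^{-1}}^2=\|e_t\|_{B^{-1}}^2-2\langle v,e_t\rangle+f_v(B). \tag{6}
$$
By (1),
$$
f_v(B^\star)=\|v\|_{H^{-1}}^2+s^2\tau_p(H). \tag{7}
$$
The standard inequality for smooth convex functions [18, Thm. 2.1.5], applied in the $H$-norm, gives
$$
\langle v_t,e_t\rangle\ge L(q_t)-L^\star+\tfrac12\|v_t\|_{H^{-1}}^2. \tag{8}
$$
Substitute (7) and (8) into (6), and sum over $t$.

**Part (b).** Summing (4) gives
$$
\frac1T\sum_{t<T}\mathbb E\|e_t\|_H^2=s^2\tau_p(H)+\frac1T\sum_{t<T}\mathbb E\|x_t+B^\star He_t\|_N^2+\frac{\mathbb E\|e_0\|_P^2-\mathbb E\|e_T\|_P^2}{T}. \tag{9}
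$$
We may assume that the floor is finite. The middle term is nonnegative, and the last vanishes along the sequence in (F2).

**Part (c).** Here $x_t+B^\star He_t=-p\odot\epsilon_t$. Since $N_{ii}=P_{ii}/p_i$, (F1) shows that the middle term of (9) equals $s^2\tau_p(H)$. ∎

**A comparison principle.** The proof of (a) works for any $P'\succ0$ and $B=P'^{-1}$ with $B+B\Lambda(P')B\preceq H^{-1}$. Together with (b), this shows that every such $P'$ satisfies
$$
\tau_p(H)\le\sum_ip_iP'_{ii}. \tag{10}
$$

### A.3 Proofs of Theorem 2 and Corollary 1

Constants $C$ below do not depend on $t$ or $T$.

**Step 1 (Convexity).** The function
$$
\frac1{(B^{-1})_{ii}}=\min\{u^\top Bu:u_i=1\}
$$
is positive and concave in $B$. For $\alpha,\beta\ge0$, the function $(a,c)\mapsto(\alpha a^2+\beta)/c$ is convex on $c>0$ and nonincreasing in $c$. Since $(Bv)_i$ is linear in $B$, every term of (2) is convex.

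**Step 2 (Regret).** By compactness, $f_v$ and $\nabla f_v$ are bounded for $B\in\mathcal B$ and $\|v\|\le G$. Projected online gradient descent with step $\eta$, diameter $D_0$ and gradient bound $K_0$ has regret at most $D_0^2/(2\eta)+\eta K_0^2T/2$ on every sequence of convex functions [19]. By (7),
$$
\sum_{t<T}f_{\tilde v_t}(B_t)\le\sum_{t<T}\alpha_t^2\|v_t\|_{H^{-1}}^2+Ts^2\tau_p(H)+C\sqrt T. \tag{11}
$$

Put $U_t=\|e_t\|_{B_t^{-1}}^2$. We have $\|q_{t+1}-q_t\|\le C$ and $\|B_{t+1}^{-1}-B_t^{-1}\|\le C/\sqrt T$. So (6) gives
$$
\mathbb E_tU_{t+1}\le U_t-2\langle\tilde v_t,e_t\rangle+f_{\tilde v_t}(B_t)+\frac{C(1+U_t)}{\sqrt T}. \tag{12}
$$

**Step 3 (A moment bound).** Write $h_t=L(q_t)-L^\star$. Smoothness gives $\|v_t\|^2\le2\|H\|h_t$, so
$$
\langle\tilde v_t,e_t\rangle\ge\alpha_th_t\ge\min\Big\{h_t,\ G\sqrt{h_t/(2\|H\|)}\Big\}.
$$
A convex function with a nonempty bounded set of minimizers is coercive. The right side is therefore nonnegative and tends to infinity with $\|e_t\|$.

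Let $\zeta$ be the first time that $U_t>\sqrt T$. For $t<\zeta$, the increment $U_{t+1}-U_t$ has absolute value at most $C(1+\sqrt{U_t})$. Its conditional mean is at most $C-2\langle\tilde v_t,e_t\rangle$. The binomial theorem gives
$$
\mathbb E_tU_{t+1}^6\le U_t^6+U_t^5\big(C-12\langle\tilde v_t,e_t\rangle\big)+C\le U_t^6+C'.
$$
Thus $\mathbb EU_{t\wedge\zeta}^6\le CT$ for $t\le T$, and $\Pr(\zeta\le T)\le CT^{-2}$. Bounded steps give $U_t\le CT^2$ on every path. Hence $\mathbb EU_t\le CT^{1/6}$.

**Step 4 (Combine).** Sum (12), and use (11) and Step 3:
$$
\sum_{t<T}\mathbb E\big[2\alpha_t\langle v_t,e_t\rangle-\alpha_t^2\|v_t\|_{H^{-1}}^2\big]\le Ts^2\tau_p(H)+CT^{2/3}.
$$
By (8) and $\alpha_t\le1$, each bracket is at least $2\alpha_th_t$. ∎

**Corollary 1.** The increments are conditionally independent, with mean vector $x=-Bv$. If $|x_i|\le\Delta$, the $i$th variance is $\Delta|x_i|-x_i^2$. Otherwise it is at most $\Delta^2/4$. In both cases it is at most
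$$
(1/p_i-1)x_i^2+p_i\Delta^2/4.
$$
So (6) holds as an upper bound with $s^2=\Delta^2/4$. Steps with clipped gradients remain bounded, and the two proofs use nothing else about the quantizer. ∎

### A.4 Proof of Theorem 3

**Part (a), lower bound.** Run any rule on the quadratic loss. Fix $t$ and condition on the masks. Order the weights by their last quantization time, earliest first, breaking ties by index. In this order,
$$
\|e_t\|_H^2=\sum_iD_{ii}\Big(e_{t,i}+\sum_{j<i}M_{ij}e_{t,j}\Big)^2.
$$
The $i$th bracket is the last dither error of weight $i$ plus a quantity determined without that dither. By (F1), its second moment is at least $s^2$. Hence $\mathbb E\|e_t\|_H^2\ge s^2\operatorname{ld l}(H)$ for all $t$. Theorem 1(a) now gives $\tau_p(H)\ge\operatorname{ldl}(H)$.

**Part (a), upper bound.** Fix any order and any $\beta>1$. For small $\vartheta>0$, put
$$
p_i=\vartheta^{d+1-i},\qquad \Gamma=\operatorname{diag}\Big(\frac{p_i}{\beta D_{ii}}\Big),\qquad P'=M^\top\Gamma^{-1}M.
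$$
As $\vartheta\to0$,
$$
p_jP'_{jj}=\beta\sum_{i\ge j}M_{ij}^2D_{ii}\,\frac{p_j}{p_i}\longrightarrow\beta D_{jj}.
$$

The lower triangular matrix $E=\Lambda(P')^{1/2}M^{-1}\Gamma$ has diagonal entries tending to $(\beta D_{ii})^{-1/2}$. For $j>i$, its $(j,i)$ entry is $O(p_i/p_j)$ and tends to zero. With $B=P'^{-1}$, we obtain
$$
M\big(B+B\Lambda(P')B\big)M^\top=\Gamma+E^\top E\longrightarrow\beta^{-1}D^{-1}\prec MH^{-1}M^\top.
$$
Thus (10) applies for small $\vartheta$, and $\inf_p\tau_p(H)\le\beta\operatorname{tr}D$. Let $\beta\downarrow1$ and minimize over orders.

**Part (b).** For $a\ge0$, set
$$
P=\tfrac12\big(H+(H^2+4aH)^{1/2}\big),\qquad p_i=\frac{P_{ii}}{P_{ii}+a}.
$$
Then $\Lambda(P)=aI$, and (1) holds. Comparing eigenvalues gives
$$
P\succeq H,\qquad P\succeq(aH)^{1/2},\qquad P\preceq H+(aH)^{1/2}. \tag{13}
$$
Take $a=\|H\|$. Then $P\preceq2(aH)^{1/2}$, and
$$
\tau_p(H)\le\frac1a\sum_iP_{ii}^2\le4\sum_i(H^{1/2})_{ii}^2.
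$$
For a uniform unit vector $u$ and $A=H^{1/2}$,
$$
\mathbb E(u^\top Au)^2=\frac{(\operatorname{tr}A)^2+2\operatorname{tr}A^2}{d(d+2)}.
$$
So a Haar-random eigenbasis gives
$$
\mathbb E\sum_iA_{ii}^2\le3\Theta^2. \tag{14}
$$

**Part (c).** The matrix $P$ of part (b) now has constant diagonal. The common value of $p_i$ is continuous in $a$. It equals $1$ at $a=0$ and tends to $0$ as $a\to\infty$, so every $p\in(0,1]$ occurs.

With $\tau=p\operatorname{tr}P$, we have $p^2a=(1-p)\tau/d$. Taking traces in (13) gives
$$
\max\big\{p\operatorname{tr}H,\ \Theta\sqrt{(1-p)\tau}\big\}\le\tau\le p\operatorname{tr}H+\Theta\sqrt{(1-p)\tau}.
$$
The lower bounds follow directly. The upper bound follows from $2\Theta\sqrt{(1-p)\tau}\le\tau+(1-p)\Theta^2$. ∎

### A.5 Proof of Theorem 4

Let $\theta=0$ for the centered form and $\theta=1$ for the latent form. Put $P=B^{-1}$ and $u_t=e_t-\theta\epsilon_t$. Then $x_t=-Bv_t-\theta p\epsilon_t$.

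**Step 1 (Two energy balances).** Cauchy–Schwarz within each block gives $P\preceq k\operatorname{diag}(P)$. Hence $P+\Lambda(P)\succeq P/(pk)$.

The increments of $u_t$ are $-S_{t,i}(Bv_t)_i/p$, plus masked dither errors when $\theta=0$. The computation behind (3) therefore gives
$$
\mathbb E_t\|u_{t+1}\|_P^2\ge\|u_t\|_P^2-2\langle v_t,u_t\rangle+\frac{v_t^\top Bv_t}{pk}.
$$
Applying (3) with $H$ in place of $P$, and using $v_t=He_t$, gives
$$
\mathbb E_t\|e_{t+1}\|_H^2\ge\|e_t\|_H^2-2v_t^\top Bv_t-2\theta p\langle v_t,\epsilon_t\rangle+ps^2\operatorname{tr}H.
$$

**Step 2 (Average).** Assume that the floor is finite, and take $T\to\infty$ as in (F2). Since $\epsilon_T$ is bounded, $\mathbb E\|u_T\|^2$ is bounded along this sequence too. Let $X$, $Y$ and $Z$ be the averages over $t<T$ of
$$
\mathbb E[v_t^\top Bv_t]/p,\qquad \theta\,\mathbb E\langle v_t,\epsilon_t\rangle,\qquad \mathbb E\|e_t\|_H^2,
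$$
and put $K=s^2\operatorname{tr}H$. Step 1 gives
$$
X\le2k(Z-Y)+o(1),\qquad K\le2(X+Y)+o(1).
$$
By Cauchy–Schwarz and (F1), $|Y|\le\sqrt{ZK}$. Therefore
$$
K\le4k\big(Z+\sqrt{ZK}\big)+o(1).
$$
If $Z\le K/(25k^2)$, the right side is at most $0.96K+o(1)$, which is impossible for large $T$. The floor is at least $\limsup Z/2$, so the claim follows. ∎

### A.6 Proof of Theorem 5

Condition on the past and on $\hat v_t$. If weight $i$ is updated, its code changes by $-(B^\star\hat v_t)_i/p_i+\omega_i$. Here $\omega_i$ is a difference of two rounding errors, so $|\omega_i|\le\Delta$, and it does not depend on the masks of this step. Thus (4) holds with $s=0$ and
$$
x_t+B^\star He_t=-B^\star(\hat v_t-He_t)+p\odot\omega.
$$

The first term has $N$-norm $\|\hat v_t-He_t\|_{H^{-1}}$. Since $N\preceq(1+\chi)\operatorname{diag}(P_{ii}/p_i)$, the second has $N$-norm at most $b=\Delta\sqrt{(1+\chi)\tau_p(H)}$. Minkowski's inequality and Assumption 2 give
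$$
\mathbb E\big[\|x_t+B^\star He_t\|_N^2\mid\text{past}\big]\le(\rho\|e_t\|_H+\sigma+b)^2\le\rho\|e_t\|_H^2+\frac{(\sigma+b)^2}{1-\rho}.
$$
Summing (4) proves the bound.

For the claims about $\chi$, every vector $u$ satisfies
$$
u^\top Pu\le\Big(\sum_i|u_i|\sqrt{P_{ii}}\Big)^2\le\Big(\sum_ip_i\Big)\sum_i\frac{P_{ii}u_i^2}{p_i}.
$$
In Theorem 3(b), $P\preceq2aI$ and $P_{ii}/p_i\ge a$, so $\chi\le2$. ∎

### A.7 Proof of Theorem 6

**Step 1 (The good event).** We use Kashin's theorem in its probabilistic form [20]. There are absolute constants $\kappa\in(0,1]$ and $c_1>0$ such that a uniformly random subspace $V\subset\mathbb R^d$ of dimension $\lfloor d/2\rfloor$ satisfies
$$
\|g\|_1\ge\kappa\sqrt d\,\|g\|\qquad\text{for all }g\in V
$$
with probability at least $1-e^{-c_1d}$. Take $V$ to be the span of the top $\lfloor d/2\rfloor$ eigenvectors of $A$. The remaining eigenvalues are at most $2\bar a$.

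Since $\Theta=\bar a\sqrt d$, the vector $c=(c_i)$ satisfies $\|c\|^2\le\sum_iA_{ii}^2+\Theta^2$. By (14) and Markov's inequality, $\|c\|\le8\Theta$ with probability at least $20/21$. Assume that both events hold. They depend only on $H$.

**Step 2 (One clipped step).** Drop the index $t$, and put $g=Ae$, so that $\|g\|=\|e\|_H$. Let $\delta_i$ be the change in code $i$ if that weight is updated, and set $z=c\odot\delta$.

We have $A\preceq\|A\|I$ and $\Lambda(A)\preceq\|A\|I$. Apply (3) with $P=A$, $s=0$ and $x=z/\|A\|$:
$$
\mathbb E\big[\|e^+\|_A^2\mid\text{past},\hat v\big]\le\|e\|_A^2+\frac{2\psi(z)}{\|A\|},
\qquad \psi(z)=\langle g,z\rangle+\|z\|^2. \tag{15}
$$

Clipping commutes with rounding. Hence $z$ is the Euclidean projection of $-g/2+\nu$ onto the box
$$
\mathcal K=\prod_ic_i\big([\ell,\ell+R]-q_i\big),
$$
where $\nu=c\odot\omega-\frac12A^{-1}(\hat v-He)$ and $|\omega_i|\le\Delta$. This box has diameter $R\|c\|$. For any $z'\in\mathcal K$, convexity of $\psi$ and the projection inequality give
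$$
\psi(z)-\psi(z')\le\langle g+2z,z-z'\rangle\le2\langle\nu,z-z'\rangle\le2R\|c\|\,\|\nu\|. \tag{16}
$$

**Step 3 (A feasible descent direction).** Put $m=\gamma R$ and $z'=-\bar a\,(e+m\operatorname{sign}g)$. The point $w^\star-m\operatorname{sign}g$ lies in the range of the grid, and $\bar a\le c_i$. Thus $z'\in\mathcal K$ and $\|z'\|\le R\Theta$.

Write $g=g_1+g_2$ with $g_1\in V$ and $g_2\perp V$. By Step 1,
$$
\|g\|_1\ge\kappa\sqrt d\,\|g_1\|-\sqrt d\,\|g_2\|\ge\kappa\sqrt d\,\|g\|-2\sqrt d\,\|g_2\|,
$$
and $\|e\|_A^2=g^\top A^{-1}g\ge\|g_2\|^2/(2\bar a)$. Consequently,
$$
\begin{aligned}
-\langle g,z'\rangle&=\bar a\big(\|e\|_A^2+m\|g\|_1\big)\\
&\ge\kappa m\Theta\|g\|+\tfrac12\|g_2\|^2-2m\Theta\|g_2\|\\
&\ge\kappa m\Theta\|g\|-2m^2\Theta^2.
\end{aligned}
$$
Since $m\le R/2$, we get
$$
\psi(z')\le-\kappa\gamma R\Theta\|e\|_H+\tfrac32R^2\Theta^2.
$$

**Step 4 (Combine).** Assumption 2 gives $\mathbb E[\|\nu\|\mid\text{past}]\le8\Delta\Theta+\frac12(\rho\|e\|_H+\sigma)$. With (16) and $\Delta\le R$,
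$$
\mathbb E[\psi(z)\mid\text{past}]\le-(\kappa\gamma-8\rho)R\Theta\|e\|_H+130R^2\Theta^2+8R\Theta\sigma.
$$
Take $c_0=\min\{c_1,\kappa/16\}$, so that $\kappa\gamma-8\rho\ge\kappa\gamma/2$. Summing (15) yields
$$
\frac{\kappa\gamma}{2T}\sum_{t<T}\mathbb E\|e_t\|_H\le130R\Theta+8\sigma+\frac{\|A\|\,\|e_0\|_A^2}{2R\Theta T}.
$$
Finally, $\|e_0\|^2\le dR^2$ and $\|A\|^2\le d\Theta^2$. The last term is therefore at most $R\Theta d^2/(2T)$, which is at most $R\Theta/2$ for $T\ge d^2$. ∎
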